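# A robust likelihood for Bayesian inference in conditionally heteroscedastic time series models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posteriors based on the density power divergence resist outliers, but they depend on the unit of measurement, and their credible sets can have arbitrarily low coverage. We show that robustness does not require these losses. For each $\gamma\in(0,1)$, an integral equation attaches to a density $f$ a function $\ell_f$ that tends to $f$ as $\gamma\downarrow0$. The ratios $\ell_g/\ell_f$ are bounded, yet they behave like likelihood ratios: they are unit-free, have mean at most one under $f$, and have a symmetric Hellinger affinity. We prove that no other nontrivial rule has these properties. Used in Bayes' formula without a learning rate, $\ell_f$ gives finite-sample confidence sequences under arbitrary dependence. In regular models it has bounded influence, a curvature that never understates the sandwich variance, and efficiency tending to one as $\gamma\downarrow0$. In GARCH models, stationary or not, the posterior recovers the conditional distributions at rate $\varepsilon+n^{-1/2}\log n$ when each innovation is replaced, with probability $\varepsilon<1/2$, by an arbitrary history-dependent outlier. The order in $\varepsilon$ and the threshold $1/2$ are optimal.

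## 1. Introduction

One extreme return can dominate the Gaussian likelihood of a volatility model, and with it the posterior. A common remedy keeps the model and replaces the log-likelihood by a robust criterion. Examples use the Hellinger distance (Hooker and Vidyashankar, 2014) and the density power divergence, or DPD (Basu et al., 1998; Ghosh and Basu, 2016). Lee and Song (2026) brought the DPD posterior to conditionally heteroscedastic time series. They gave a Bernstein–von Mises theorem for clean data and simulation evidence of robustness to innovation outliers.

This replacement has a cost. Multiplying the data by $s$ multiplies the DPD criterion by $s^{-\gamma}$, where $\gamma$ is the tuning parameter. The limiting posterior variance of the GARCH coefficients is then multiplied by $s^\gamma$, while their sampling variance is unchanged. At $\gamma=0.2$, recording returns as decimals instead of percentages divides the posterior variance by about 2.5. As $s\to0$, the limiting coverage of credible intervals tends to zero. Heteroscedasticity creates the same problem within a sample, because the $t$th term carries the weight $\sigma_t^{-\gamma}$.

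Existing work addresses parts of this problem. A learning rate can be estimated for a given model and data set (Lyddon et al., 2019; Syring and Martin, 2019; Onizuka, 2026), or tied to a scaling of the data (Fujisawa et al., 2026). Scale-equivariant M-estimators for GARCH models are available (Berkes and Horváth, 2004; Muler and Yohai, 2008), but they are calibrated to one innovation law. The $\rho$-posterior of Baraud and Birgé (2020) is robust and unit-free, but it is designed for independent data and is not updated one observation at a time. Bolin and Wallin (2023) discuss the tension between robustness and scale invariance for proper scoring rules. Propriety alone, however, does not control the spread of a posterior.

We ask whether a single robust substitute for the likelihood can retain the properties that make likelihood inference valid. There are three main results. First, such a substitute exists, and natural conditions determine it up to one tuning parameter (Theorems 1 and 2). Second, it gives valid and nearly efficient inference without calibration (Theorems 3 and 4). Third, its posterior satisfies an explicit finite-sample bound under any contamination level below one half, with no stationarity or mixing assumption (Theorem 5).

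The construction draws on several sources. Our integral equation is a symmetric Sinkhorn equation. For continuous costs on compact spaces, Feydy et al. (2019) studied this equation and Mensch et al. (2019) derived a consistent loss from it. Similar equations arise when the square root of a density is estimated by penalized likelihood (Good and Gaskins, 1971; de Montricher et al., 1975). We take a singular Riesz kernel and use two known features of it: conformal invariance (Lieb, 1983) and the ground state identity (Frank et al., 2008).

Section 2 states the results and applies them to GARCH models. Section 3 concludes, and Section 4 contains the proofs.

## 2. Main results

Let $X_1,X_2,\dots$ be real observations adapted to a filtration $(\mathcal F_t)$. A model assigns to each $\theta\in\Theta$ an $\mathcal F_{t-1}$-measurable density $f_{\theta,t}$ for $X_t$. The leading example is
$$X_t=\mu_t(\theta)+\sigma_t(\theta)Z_t,$$
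where the density of the i.i.d. innovations $Z_t$ may also depend on $\theta$.

Write $f^{\mu,\sigma}(x)=\sigma^{-1}f((x-\mu)/\sigma)$, and let $c(x)=1/\{\pi(1+x^2)\}$ be the Cauchy density. Let $\mathcal P_B$ be the set of densities with $f\le Bc^{\mu,\sigma}$ for some $(\mu,\sigma)$. The union $\mathcal P=\bigcup_B\mathcal P_B$ consists of all bounded densities with tails $O(x^{-2})$. All model densities are assumed to lie in $\mathcal P$.

A *rule* assigns to each $f\in\mathcal P$ a measurable function $\ell_f:\mathbb R\to[0,\infty)$ that is positive a.e. on $\{f>0\}$. Given a prior probability $\Pi$, it defines the posterior
$$\Pi_n(d\theta)=R_n(\theta)\,\Pi(d\theta),\qquad R_n(\theta)=\frac{\prod_{t\le n}\ell_{f_{\theta,t}}(X_t)}{\int\prod_{t\le n}\ell_{f_{\theta',t}}(X_t)\,\Pi(d\theta')}.\tag{1}$$
Joint measurability of $\ell_{f_{\theta,t}}(x)$ is assumed throughout. We write
$$D(f,g)=\mathrm E_f\log\frac{\ell_f}{\ell_g},\qquad \Delta(f,g)=\sup_x\Big|\log\frac{\ell_f(x)}{\ell_g(x)}\Big|.$$
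Thus $D$ is the mean evidence in a clean observation, and $\Delta$ is the largest evidence that an outlier can supply.

### 2.1 Riesz likelihood based Bayesian estimation

Consider the following conditions on a rule, each required for all $f,g\in\mathcal P$.

**C1.** For a fixed real $a$ and all $(\mu,\sigma)$, $\ \ell_{f^{\mu,\sigma}}(x)=\sigma^{-a}\ell_f((x-\mu)/\sigma)$.

**C2.** $\mathrm E_f[\ell_g/\ell_f]\le1$.

**C3.** $\mathrm E_f\sqrt{\ell_g/\ell_f}=\mathrm E_g\sqrt{\ell_f/\ell_g}$.

**C4.** The function $\ell_f$ is continuous and positive, and $\Delta(f,g)<\infty$.

Condition C1 makes the posterior, $D$ and $\Delta$ independent of origin and unit. Condition C2 limits the evidence that can accumulate against the truth. Condition C3 says that the Bhattacharyya bounds on the two errors of a likelihood ratio test agree. Condition C4 is robustness. The ordinary likelihood $\ell_f=f$ satisfies C1–C3 with $a=1$ and violates C4.

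Fix $\gamma\in(0,1)$, and put $a=1-\gamma$ and $\kappa=\pi/\int_0^\pi\sin^{-a}\xi\,d\xi$. Consider the equation
$$u(x)=\kappa\int_{\mathbb R}\frac{f(y)}{u(y)}\,\frac{dy}{(\pi|x-y|)^{a}}.\tag{2}$$
A solution is *admissible* if $u/c^{a/2}$ is bounded above and away from zero. We call $\ell_f=u^2$ the *Riesz likelihood*.

**Theorem 1.** *For every $f\in\mathcal P$, equation (2) has exactly one admissible solution. The Riesz likelihood satisfies C1–C4, and the inequality in C2 is strict unless $f=g$. It also has the following properties.*

*(i) For $f,g\in\mathcal P_B$,*
$$\Delta(f,g)\le D(f,g)+A_B,\qquad A_B=B\log4+4\log(B/\kappa).$$

*(ii) For all $f,g\in\mathcal P$, with distribution functions $F$ and $G$,*
$$\sup_x|F(x)-G(x)|^2\le C_\gamma D(f,g),$$
*where $C_\gamma$ depends only on $\gamma$.*

*(iii) As $\gamma\downarrow0$, $\ell_f\to f$ in $L^1$ on bounded sets.*

The coefficient of $D$ in (i) is one. Up to a constant, the worst outlier therefore carries no more evidence than an average clean observation. This is the source of the threshold $1/2$ below.

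The next result shows that the construction is forced.

**Theorem 2.** *Let a rule satisfy C1 and C2.*

*(i) Then $0\le a\le1$. If $a=1$, there is a constant $b$ such that $\ell_f=bf$ a.e. for every $f$. If $a=0$, there is a constant $b$ such that $\ell_f=b$ a.e. on $\{f>0\}$ for every $f$.*

*(ii) If $0<a<1$ and C3 and C4 also hold, the rule is a constant multiple of the Riesz likelihood with $\gamma=1-a$.*

A rule with $a=0$ is trivial, since it cannot distinguish any two positive densities. From now on, $\ell_f$ denotes the Riesz likelihood.

**Remark 1.** Condition C2 is the central condition of van Erven et al. (2015), closely related to mixability, imposed at rate one for all distributions at once. The DPD violates it at every learning rate. Indeed, for $f=N(0,\sigma^2)$ and $g=N(\sigma,\sigma^2)$, the DPD log ratio is distributed as $\sigma^{-\gamma}Y$, where $Y$ is fixed and $\mathrm P(Y>0)>0$. Its exponential moment diverges as $\sigma\to0$.

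**Remark 2.** For a fixed innovation density $\varphi$, equation (2) is solved once, and the $t$th factor in (1) is $\sigma_t^{-a}\ell_\varphi((X_t-\mu_t)/\sigma_t)$. Even for Gaussian $\varphi$, the function $\ell_\varphi$ is comparable to $c^a$. The method thus has the tails of a heavy-tailed likelihood while still targeting the original model.

### 2.2 Validity and efficiency

**Theorem 3.** *Suppose that $X_t$ has conditional density $f_{\theta_0,t}$ for every $t$. For every model and prior, the posterior (1) is almost surely well defined, and for $\delta\in(0,1)$,*
$$\mathrm P\{R_n(\theta_0)>\delta\ \text{ for all }n\}\ge1-\delta.$$

Hence the sets $\{\theta:R_n(\theta)>\delta\}$ form a confidence sequence. For the ordinary posterior, this is the prior–posterior ratio construction of Waudby-Smith and Ramdas (2020).

Let $\{f_\tau\}\subset\mathcal P$ be indexed by an open Euclidean set. We call the family *regular* if $\tau\mapsto f_\tau/c$ is one-to-one and three times continuously differentiable into $L^\infty$, and the Fisher information $I_0$ is finite and nonsingular. The normal family is regular. So is the Student family with unknown location, scale and degrees of freedom greater than two.

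**Theorem 4.** *In a regular family, the first three $\tau$-derivatives of $\log\ell_{f_\tau}(x)$ are bounded in $x$, locally uniformly in $\tau$. The score $\psi=\partial_\tau\log\ell_{f_\tau}$ has mean zero under $f_\tau$. The matrices $I_\gamma=\mathrm E[\psi\psi']$ and $J_\gamma=-\mathrm E[\partial_{\tau'}\psi]$ satisfy*
$$0\prec I_\gamma\preceq J_\gamma\preceq I_0,\qquad I_\gamma\to I_0\quad\text{as }\gamma\downarrow0.$$

It follows that the sandwich variance $J_\gamma^{-1}I_\gamma J_\gamma^{-1}$ is at most $J_\gamma^{-1}$, the variance in the normal approximation to the posterior. Both tend to the efficiency bound. In a time series the inequalities hold conditionally on the past, so they are preserved by averaging over time.

### 2.3 Finite-sample robustness

Fix $n$. We impose the following assumptions.

**A1.** The conditional law of $X_t$ is $(1-\varepsilon)f_{\theta_0,t}(x)\,dx+\varepsilon H_t(dx)$. Here $\varepsilon<1/2$, and $H_t$ is an arbitrary $\mathcal F_{t-1}$-measurable distribution.

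**A2.** All the $f_{\theta,t}$ lie in a class on which $\Delta\le D+AD^{1-1/r}$, for a constant $A$ and some $r\in\{1,2\}$.

**A3.** Let $\varrho(\theta,\theta')$ be the supremum of $\Delta(f_{\theta,t},f_{\theta',t})$ over $t\le n$ and all outcomes. Then $\Theta$ is covered by $N$ balls of $\varrho$-radius $1/n$, and the ball of that radius about $\theta_0$ has prior mass at least $1/N$.

By Theorem 1(i), A2 holds with $r=1$ on the whole nonparametric class $\mathcal P_B$. The usual innovation families satisfy it with $r=2$.

**Proposition 1.** *Suppose that $\{\varphi_\nu^{\mu,\sigma}\}$ is regular in $(\mu,\sigma,\nu)$, and restrict $\nu$ to a compact set. Then A2 holds on this family with $r=2$, uniformly over all $\mu$ and $\sigma$. The same is true of a regular family with $\mu$ fixed at zero.*

Put $\eta=1/2-\varepsilon$, and define
$$D_t(\theta)=D(f_{\theta_0,t},f_{\theta,t}),\qquad \Delta_t(\theta)=\Delta(f_{\theta_0,t},f_{\theta,t}),\qquad \Lambda(\theta)=3+\max_{t\le n}\Delta_t(\theta).$$
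The quantity $\Lambda$ measures the leverage of a single time point.

**Theorem 5.** *Suppose that A1–A3 hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, the posterior gives mass at least $1-\delta$ to the set of $\theta$ satisfying*
$$\frac1n\sum_{t=1}^nD_t(\theta)\le4\Big(\frac{A\varepsilon}{\eta}\Big)^{r}+\frac{6\Lambda(\theta)}{n\eta^2}\log\frac{2N\Lambda(\theta)}{\delta}.$$

The posterior does not use $\varepsilon$, and the contamination term does not depend on the dynamics or on the dimension of $\theta$. By Theorem 1(ii), the bound also controls the mean squared Kolmogorov distance between the fitted and the clean conditional distributions. It therefore controls the in-sample calibration of Value-at-Risk under the clean law at all levels simultaneously.

### 2.4 Application to GARCH models

Let $\vartheta=(\omega,\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)$ and
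$$\tilde\sigma_t^2(\vartheta)=\omega+\sum_{i=1}^p\alpha_iX_{t-i}^2+\sum_{j=1}^q\beta_j\tilde\sigma_{t-j}^2(\vartheta),\tag{3}$$
with zero initial values. Put $\theta=(\vartheta,\nu)$ and $f_{\theta,t}=\varphi_\nu^{0,\tilde\sigma_t(\vartheta)}$. The shape parameter $\nu$ may be absent.

**G1.** The family $\{\varphi_\nu^{0,\sigma}\}$ is regular. The set $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior, and all coordinates of $\vartheta$ are positive on it. The prior has a continuous positive density on $\Theta$.

**Proposition 2.** *Suppose that G1 and A1 hold. With probability at least $1-\delta$, the posterior gives mass at least $1-\delta$ to the set where*
$$\frac1n\sum_{t=1}^nD_t(\theta)\le8\Big(\frac{A\varepsilon}{\eta}\Big)^2+\frac{C\log^2(2n/\delta)}{n\eta^4}.$$
*The constant $A$ depends only on $\gamma$ and the innovation family. The constant $C$ does not depend on $n$, $\varepsilon$, $\delta$, $\theta_0$ or the $H_t$.*

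This covers innovation outliers of the kind simulated by Lee and Song (2026). It also allows outliers of any size, chosen in the light of the past, and integrated or explosive volatility. When $\nu$ is absent, evaluating $\Delta_t$ at $x=0$ gives
$$a\,\big|\log\{\tilde\sigma_t(\vartheta)/\tilde\sigma_t(\vartheta_0)\}\big|\le D_t(\theta)+A\sqrt{D_t(\theta)},$$
so the relative error of the volatility is controlled as well.

**Remark 3.** The standard two-point argument (Chen et al., 2018) shows that the order in $\varepsilon$ is optimal. At an interior point of $\Theta$, multiply $\omega$ and all $\alpha_i$ by $(1+h)^2$. This multiplies every $\tilde\sigma_t$ by $1+h$. The two conditional densities $f,g$ are then at total variation and Kolmogorov distances of order $h$. If $h$ is a small multiple of $\varepsilon$, the function $(1-\varepsilon)\max(f,g)$ has mass at most one, so a single law satisfies A1 for both parameters. No procedure has Kolmogorov error $o(\varepsilon)$ at both. At $\varepsilon=1/2$, the law $(f_{\theta,t}+f_{\theta',t})/2$ confounds any two parameters.

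For clean data we add the usual conditions.

**G2.** The data are the strictly stationary, nonanticipative GARCH process with parameter $\theta_0$ in the interior of $\Theta$, and $\mathrm EZ_t^2=1$.

**G3.** On $\Theta$, $\sum_j\beta_j<1$. The polynomials $\sum_i\alpha_{0i}z^i$ and $1-\sum_j\beta_{0j}z^j$ have no common root.

Let $\sigma_t(\vartheta)$ be the stationary solution of (3), and let $G_t$ be the Jacobian of $\theta\mapsto(\log\sigma_t(\vartheta),\nu)$ at $\theta_0$. Take the matrices of Theorem 4 for $\tau=(\log\sigma,\nu)$ at $\nu_0$. By C1 they do not depend on $\sigma$. Define
$$\mathcal I_\gamma=\mathrm E[G_t'I_\gamma G_t],\qquad \mathcal J_\gamma=\mathrm E[G_t'J_\gamma G_t],\qquad \mathcal I_0=\mathrm E[G_t'I_0G_t],$$
and let $e_\gamma$ be the smallest eigenvalue of $I_0^{-1}I_\gamma$.

**Proposition 3.** *Suppose that G1–G3 hold, and let $\hat\theta_n$ be the posterior mean. Almost surely, the posterior law of $\sqrt n(\theta-\hat\theta_n)$ converges in total variation to $N(0,\mathcal J_\gamma^{-1})$. Also, $\sqrt n(\hat\theta_n-\theta_0)\to N(0,\Sigma_\gamma)$ in distribution, where $\Sigma_\gamma=\mathcal J_\gamma^{-1}\mathcal I_\gamma\mathcal J_\gamma^{-1}$ satisfies*
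$$e_\gamma\mathcal J_\gamma^{-1}\preceq\Sigma_\gamma\preceq\mathcal J_\gamma^{-1}\preceq e_\gamma^{-1}\mathcal I_0^{-1}.$$

Equal-tailed credible intervals for linear combinations of $\theta$ therefore have at least their nominal coverage in the limit. The efficiency bound $e_\gamma$ does not depend on the GARCH coefficients and tends to one as $\gamma\downarrow0$. The contamination threshold remains $1/2$ for every $\gamma$.

## 3. Conclusion

Bounded likelihood ratios are compatible with the invariance and the supermartingale property of ordinary likelihood ratios. Together with symmetry, these requirements single out the Riesz likelihood. Its posterior needs no learning rate, and in GARCH models it combines near efficiency with a contamination error of optimal order.

The results have limits. The coverage statements concern clean data and are conservative. Proposition 2 treats outliers that feed into the true volatility; additive outliers call for a robust recursion as well. We have not shown that its logarithmic factor is needed, and we have not studied numerical performance or the choice of $\gamma$.

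## 4. Appendix

We first move equation (2) to a circle. Put $x=\tan\xi$ with $\xi\in\mathbb T=\mathbb R/\pi\mathbb Z$. The Cauchy law becomes the uniform probability $m$. For $y=\tan\zeta$,
$$\pi|x-y|\sqrt{c(x)c(y)}=|\sin(\xi-\zeta)|.$$
With $\rho=f/c$ and $v=u/c^{a/2}$, equation (2) becomes
$$v=K(\rho/v),\tag{4}$$
where $K$ is convolution with $k(\xi)=\kappa|\sin\xi|^{-a}$. We have $k\ge\kappa$ and $\int k\,dm=1$. By the Arzelà–Ascoli theorem, $K:L^\infty\to C(\mathbb T)$ is compact. Integrals on $\mathbb T$ are with respect to $m$.

**Lemma 1.** *The Fourier coefficients $\hat k_j=\int k(\xi)\cos2j\xi$ lie in $(0,1]$. Let $\mathcal E(v,w)=\sum_{j\in\mathbb Z}\hat v_j\overline{\hat w_j}/\hat k_j$, and let $\mathcal H$ be the space of real $v\in L^2$ with $\mathcal E(v):=\mathcal E(v,v)<\infty$. Then, for $v\in L^2$,*
$$\mathcal E(v)=\int v^2+\iint\{v(\xi)-v(\zeta)\}^2\,W(\xi-\zeta),\tag{5}$$
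*where $W(\xi)=w_\gamma|\sin\xi|^{-1-\gamma}$ and $0<w_\gamma\le\gamma/a$.*

*Proof.* On $(0,\pi)$,
$$2\frac{d}{d\xi}\big\{\sin^{b+1}\xi\,\cos(2j+1)\xi\big\}=\sin^b\xi\,\big\{(b-2j)\cos2j\xi+(b+2j+2)\cos(2j+2)\xi\big\}.$$
Integrating with $b=-a$ gives $(2j+2-a)\hat k_{j+1}=(2j+a)\hat k_j$. Since $\hat k_0=1$, the first claim follows.

Next take $b=a-2$, subtract the case $j=0$, and integrate. The boundary terms vanish. The numbers $n_j=\int(1-\cos2j\xi)|\sin\xi|^{a-2}$ therefore satisfy
$$(2j+a)n_{j+1}=(2j+2-a)n_j+an_1.$$
The numbers $1/\hat k_j-1$ satisfy the same recursion with $2\gamma$ in place of $an_1$, and both sequences vanish at $j=0$. Hence $1/\hat k_j-1=2w_\gamma n_j$ with $w_\gamma=\gamma/(an_1)$. Parseval's identity gives (5), and $n_1=2\int|\sin\xi|^a\ge1$. ∎

Three consequences will be used repeatedly. First, for $h\in L^2$ and $w\in\mathcal H$, we have $Kh\in\mathcal H$ and $\mathcal E(Kh,w)=\int hw$. Second, by (5), the bounded elements of $\mathcal H$ form an algebra that is stable under Lipschitz maps. Third, if $v,w\in\mathcal H$ are bounded and $\inf v>0$, then
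$$\mathcal E(w)-\mathcal E(v,w^2/v)=\iint v(\xi)v(\zeta)\Big\{\frac wv(\xi)-\frac wv(\zeta)\Big\}^2W(\xi-\zeta)\ge0.\tag{6}$$
This is the ground state identity. It follows from the polarized form of (5) and
$$(w_1-w_2)^2-(v_1-v_2)\Big(\frac{w_1^2}{v_1}-\frac{w_2^2}{v_2}\Big)=v_1v_2\Big(\frac{w_1}{v_1}-\frac{w_2}{v_2}\Big)^2.$$

**Proof of Theorem 1**

*Existence.* Suppose $\rho\le B$. Let $\mathcal C$ be the closed convex set of continuous $v\ge\kappa$ with $\int v=1$, and define
$$\Phi(v)=K(\rho/v)\Big/\int\rho/v.$$
This map is continuous and sends $\mathcal C$ into itself. Jensen's inequality gives $\int\rho/v\ge1/\int\rho v\ge1/B$. Hence $\Phi(v)=Kh$ with $0\le h\le B^2/\kappa$, so $\Phi(\mathcal C)$ is relatively compact. By Schauder's theorem there is a fixed point $v_0$, and $(\int\rho/v_0)^{1/2}v_0$ solves (4).

Every admissible solution is continuous and satisfies
$$\mathcal E(v,w)=\int\rho w/v\quad(w\in\mathcal H),\qquad \mathcal E(v)=1.\tag{7}$$

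*Uniqueness and bounds.* Let $v_1,v_2$ be admissible solutions for bounded nonnegative functions $\rho_1\le\rho_2$, not necessarily of mass one. For $w=(v_1-v_2)_+$, formula (5) gives
$$\mathcal E(w)\le\mathcal E(v_1-v_2,w)=\int(\rho_1/v_1-\rho_2/v_2)\,w\le0.$$
Thus $v_1\le v_2$, which proves uniqueness. The constant $\sqrt B$ solves (4) for the constant function $B$. Hence $\rho\le B$ implies $v\le\sqrt B$, and then $v\ge\kappa\int\rho/v\ge\kappa/\sqrt B$. That is,
$$f\le Bc\quad\Longrightarrow\quad \kappa^2/B\le\ell_f/c^a\le B.\tag{8}$$

*Conditions C1–C4.* If $u$ is the admissible solution for $f$, then $\sigma^{-a/2}u((x-\mu)/\sigma)$ is an admissible solution for $f^{\mu,\sigma}$. This proves C1, and (8) proves C4.

Let $v,w$ solve (4) for $f,g$. By (7),
$$\mathrm E_f\sqrt{\ell_g/\ell_f}=\mathcal E(v,w),\qquad \mathrm E_f[\ell_g/\ell_f]=\mathcal E(v,w^2/v).$$
The first identity gives C3. The second gives C2 by (6), because $\mathcal E(w)=1$. Equality in C2 forces $w/v$ to be constant, hence equal to one. Since $K$ is injective, this gives $f=g$.

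*Part (i).* By C1, assume $f\le Bc$ and $g\le Bc^{\mu,\sigma}$. The ratio
$$c/c^{\mu,\sigma}=\sigma\cos^2\xi+\sigma^{-1}(\sin\xi-\mu\cos\xi)^2$$
is a quadratic form of determinant one in $(\cos\xi,\sin\xi)$. It therefore equals $e^h\cos^2(\xi-\xi_0)+e^{-h}\sin^2(\xi-\xi_0)$ for some $\xi_0$, where $h\ge0$ and $2\cosh h=\sigma+(1+\mu^2)/\sigma$.

By (8) and C1, $\log(\ell_f/\ell_g)$ differs from $a\log(c/c^{\mu,\sigma})$ by at most $2\log(B/\kappa)$. Since $\rho\le B$ and $\int\log\cos^2\xi=-\log4$, we obtain
$$\Delta(f,g)\le ah+2\log(B/\kappa),\qquad D(f,g)\ge ah-2\log(B/\kappa)-B\log4.\tag{9}$$
These two bounds prove (i).

*Part (ii).* The inequality $2(1-y)\le-2\log y$ gives
$$\mathcal E(v-w)=2-2\,\mathrm E_f\sqrt{\ell_g/\ell_f}\le D(f,g).$$

We next derive the fractional Hardy inequality. Fix $b\in(\gamma,1)$ and put $h_R=\min(|\sin\xi|^{-b},R)$ for $R\ge1$. Since $\int_{\mathbb R}|\xi-\zeta|^{-a}|\zeta|^{-b}d\zeta=C|\xi|^{\gamma-b}$, we have $Kh_R\le C|\sin\xi|^{\gamma-b}$ uniformly in $R$. Apply (6) with $Kh_R$ in place of $v$ and let $R\to\infty$. For bounded $\phi\in\mathcal H$, this gives
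$$\int\phi^2|\sin\xi|^{-\gamma}\le C\,\mathcal E(\phi).$$

Let $E$ be an arc with endpoints $\xi_1,\xi_2$. For $\xi\in E$, the integral of $W(\xi-\cdot)$ over $E^c$ is at most $C\sum_i|\sin(\xi-\xi_i)|^{-\gamma}$. By (5) and rotation invariance,
$$\mathcal E(1_E\phi)\le\mathcal E(\phi)+2C\sum_{i=1}^2\int\phi^2|\sin(\xi-\xi_i)|^{-\gamma}\le C'\mathcal E(\phi),$$
where $C'$ depends only on $\gamma$. Take $E$ to correspond to $(-\infty,x]$. By (7),
$$F(x)-G(x)=\mathcal E(v-w,1_Ev)+\mathcal E(w,1_E(v-w)).$$
The Cauchy–Schwarz inequality bounds its absolute value by $2\sqrt{C'D(f,g)}$.

*Part (iii).* Let $\phi\ge0$ be Lipschitz on $\mathbb T$. Since $w_\gamma\to0$, we have $\mathcal E(\phi)\to\|\phi\|_2^2$. The inequality $v\ge2\sqrt\rho-\rho/v$ and (7) give
$$\int v\phi\ge2\int\phi\sqrt\rho-\mathcal E(\phi)^{1/2}.$$
Also $\|v\|_2\le1$. Let $\gamma\downarrow0$ and then $\phi\to\sqrt\rho$ in $L^2$. This yields $\liminf\int v\sqrt\rho\ge1$, so $v\to\sqrt\rho$ in $L^2$. Thus $\int|\ell_fc^\gamma-f|\,dx\to0$, and $c^\gamma\to1$ uniformly on bounded sets. ∎

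**Proof of Theorem 2**

In this proof $\ell$ is the given rule, and integrals are over $\mathbb R$.

*Part (i).* Let $f^*=f/\ell_f$ on $\{f>0\}$, and $f^*=0$ elsewhere. Apply C2 to $f$ and $g^{\mu,\sigma}$ and use C1. Two changes of variable show that, for all $z$ and all $s>0$,
$$\int\ell_g(y)f^*(z+sy)\,dy\le s^{a-1},\qquad \int f^*(y)\ell_g(z+sy)\,dy\le s^{-a}.$$
Truncate both factors to bounded functions of compact support, let $s\to0$ at Lebesgue points $z$, and remove the truncation. For a.e. $z$,
$$f^*(z)\int\ell_g\le\lim_{s\to0}s^{a-1},\qquad \ell_g(z)\int f^*\le\lim_{s\to0}s^{-a}.$$
Each left side is positive on a set of positive measure, so $0\le a\le1$.

If $a=1$, the first inequality shows that $b_g=\int\ell_g$ is finite and that $\ell_f\ge b_gf$. Integration gives $b_f\ge b_g$ for all $f,g$. So all these numbers equal one constant $b$, and $\ell_f=bf$ a.e.

If $a=0$, the second inequality shows that $\int f^*$ is finite and that $g^*\ge g\int f^*$. In the same way, $\int f^*$ is a constant $1/b$, and $g^*=g/b$ a.e.

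*Part (ii).* Put $u_f=\sqrt{\ell_f}$ and $h_f=f/u_f$. Condition C3 reads
$$\int h_fu_g=\int h_gu_f.\tag{10}$$
Call a density *simple* if it is continuous with compact support. By C1, $h_{g^{\mu,\sigma}}=\sigma^{a/2}h_g^{\mu,\sigma}$. Mollification therefore shows that a Radon measure is determined by its integrals of the functions $h_g$ with $g$ simple.

Fix a simple $g$ and define $Q_\sigma(dx)=\sigma^{-a}u_g(x/\sigma)\,dx/\int h_g$. Applying (10) to $f$ and $g^{0,\sigma}$ gives
$$\int h_f\,dQ_\sigma=\frac{\int h_g(y)u_f(\sigma y)\,dy}{\int h_g}\longrightarrow u_f(0)\qquad(\sigma\to0).$$
Hence the $Q_\sigma$ are locally bounded as $\sigma\to0$, and all their vague limit points coincide. The limit $Q$ satisfies $\int h_f\,dQ=u_f(0)$ for simple $f$.

Since $Q_\sigma(sE)=s^{1-a}Q_{\sigma/s}(E)$, we have $Q(sE)=s^{1-a}Q(E)$ for $s>0$. So $Q$ has no atom at zero, and it has densities $\kappa_\pm|x|^{-a}$ on the two half-lines. By translation, $u_f(z)=\int h_f(z+x)\,Q(dx)$ for simple $f$. Apply (10) to two simple densities supported in disjoint intervals to get $\kappa_+=\kappa_->0$. Thus, for simple $f$,
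$$u_f(z)=\kappa_+\int|z-y|^{-a}h_f(y)\,dy.\tag{11}$$

For general $f$ and simple $g$, (10) and Tonelli's theorem show that both sides of (11) have the same integral against $h_g$. Hence (11) holds a.e. for every $f$. It shows that $u_f$ is comparable to $c^{a/2}$ when $f$ is simple, and C4 extends this to all $f$. Both sides of (11) are then continuous, so it holds everywhere. A fixed multiple of $u_f$ is therefore an admissible solution of (2), and uniqueness completes the proof. ∎

**Proof of Theorem 3**

By C2 and Tonelli's theorem,
$$M_n=\int\prod_{t\le n}\frac{\ell_{f_{\theta,t}}(X_t)}{\ell_{f_{\theta_0,t}}(X_t)}\,\Pi(d\theta)$$
is a positive supermartingale with $M_0=1$. It is almost surely finite, so the posterior exists and $R_n(\theta_0)=1/M_n$. Ville's inequality gives $\mathrm P(\sup_nM_n\ge1/\delta)\le\delta$. ∎

**Proof of Theorem 4**

The map $(v,\rho)\mapsto v-K(\rho/v)$ is infinitely differentiable for positive $v\in C(\mathbb T)$ and $\rho\in L^\infty$. Its derivative in $v$ is $h\mapsto h+K(\rho h/v^2)$, a compact perturbation of the identity. At a solution of (4), any $h$ in its kernel satisfies $\mathcal E(h)=-\int\rho h^2/v^2\le0$. The derivative is therefore invertible. By the implicit function theorem and uniqueness, $\tau\mapsto\log v_\tau$ is three times continuously differentiable in the supremum norm.

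Let $s=\partial_\tau\log f_\tau$ be the ordinary score. Nonnegativity forces $\partial_\tau\rho=0$ a.e. on $\{\rho=0\}$, so $\partial_\tau\rho=\rho s$. Since $D\ge0$, we have $\int\rho_\tau\psi_\tau=0$. Differentiating this identity gives $J_\gamma=\mathrm E[\psi s']$.

On $L^2(\rho m)$, define $Th=v^{-1}K(\rho h/v)$. Then $\langle h_1,Th_2\rangle=\iint h_1(\xi)h_2(\zeta)\,d\Gamma$, where
$$d\Gamma=k(\xi-\zeta)\,\frac\rho v(\xi)\,\frac\rho v(\zeta)\,dm(\xi)\,dm(\zeta).$$
By (4), $\Gamma$ is a symmetric probability measure with both marginals $\rho m$. Hence $T$ is a self-adjoint contraction. It is positive and injective because all $\hat k_j>0$.

Differentiating (4) and using $\psi=2\,\partial_\tau v/v$ gives $\psi+T\psi=2Ts$. Thus $\psi=Ms$, where $M=2T(1+T)^{-1}$ is injective and $T\preceq M\preceq1$. For any nonzero vector $b$, put $h=b's$. Then
$$b'I_\gamma b=\langle h,M^2h\rangle,\qquad b'J_\gamma b=\langle h,Mh\rangle,\qquad b'I_0b=\langle h,h\rangle.$$
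This proves the ordering.

For the limit, use $1-M^2\preceq2(1-T)$. If $|h(\xi)-h(\zeta)|\le L|\sin(\xi-\zeta)|$, then
$$2\langle h,(1-T)h\rangle=\iint\{h(\xi)-h(\zeta)\}^2d\Gamma\le\kappa L^2\Big(\int\rho/v\Big)^2\le\kappa L^2,$$
because $\int\rho/v=\int v\le1$. Now $\kappa\to0$ as $\gamma\downarrow0$. Such functions $h$ are dense in $L^2(\rho m)$ and $\|1-T\|\le1$, so $\langle h,(1-T)h\rangle\to0$ for every $h\in L^2(\rho m)$. ∎

**Proof of Proposition 1**

By compactness, $\varphi_\nu\le Bc$ for a single $B$. If the claim fails, there are pairs of densities with $\Delta_i>D_i+i\sqrt{D_i}$. Theorem 1(i) then gives $D_i\to0$.

By C1, take the parameters of the $i$th pair to be $\tau_i=(0,1,\nu_i)$ and $\bar\tau_i=(\mu_i,\sigma_i,\bar\nu_i)$. By (9), $(\mu_i,\log\sigma_i)$ is bounded. Along a subsequence, $\tau_i$ and $\bar\tau_i$ converge. Their limits coincide by Theorem 1(ii) and identifiability. Theorem 4 and Taylor's formula now give $D_i\ge C^{-1}\|\tau_i-\bar\tau_i\|^2$ and $\Delta_i\le C\|\tau_i-\bar\tau_i\|$ for large $i$. This is a contradiction. ∎

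**Lemma 2.** *Let $f,g$ belong to the class in A2, and let $X$ have law $(1-\varepsilon)f+\varepsilon H$. Put $Y=\log(\ell_f/\ell_g)(X)$ and $b=2\eta(A\varepsilon/\eta)^r$. If $0<\lambda\le\eta/(2+\Delta(f,g))$, then*
$$\mathrm Ee^{-\lambda Y}\le\exp\{-\lambda(\eta D(f,g)/2-b)\}.$$

*Proof.* For all real $y$, $y^2\le(2+|y|)(e^{-y}-1+y)$. Since $\mathrm E_fe^{-Y}\le1$ by C2, it follows that $\mathrm E_fY^2\le(2+\Delta)D$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$\mathrm E_fe^{-\lambda Y}\le1-\lambda(1-\eta)D,\qquad \mathrm E_He^{-\lambda Y}\le1+\lambda(1+\eta)\Delta.$$
Now $(1-\varepsilon)(1-\eta)-\varepsilon(1+\eta)=\eta$. By A2,
$$\mathrm Ee^{-\lambda Y}\le1-\lambda\big(\eta D-2\varepsilon AD^{1-1/r}\big).$$
Finally, $2\varepsilon AD^{1-1/r}\le\eta D/2+b$ for both values of $r$. ∎

**Proof of Theorem 5**

Put $Y_t(\theta)=\log(\ell_{f_{\theta_0,t}}/\ell_{f_{\theta,t}})(X_t)$ and $S(\theta)=\sum_tY_t(\theta)$. Then $\Pi_n\propto e^{-S}\Pi$. Fix $\theta$ and an integer $j\ge1$. Since $D_t$ and $\Delta_t$ are predictable, Lemma 2 gives
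$$\mathrm E\exp\Big\{\eta2^{-j}\sum_{t=1}^n1\{2+\Delta_t\le2^j\}\big(-Y_t+\eta D_t/2-b\big)\Big\}\le1.$$
Apply Markov's inequality and take a union bound over $j$ and the $N$ centers in A3. With probability at least $1-\delta$, every center $\bar\theta$ satisfies
$$S(\bar\theta)\ge\frac\eta2\sum_tD_t(\bar\theta)-nb-\frac{2^j}{\eta}\log\frac{2^jN}{\delta}$$
for every $j$ with $2^j\ge2+\max_t\Delta_t(\bar\theta)$.

Given any $\theta$, choose a center within distance $1/n$, and choose $j$ with $\Lambda(\theta)\le2^j<2\Lambda(\theta)$. Moving from the center to $\theta$ changes each of $S$ and $\sum_tD_t$ by at most one. On the same event, therefore,
$$S(\theta)\ge\frac\eta2\sum_tD_t(\theta)-nb-2-\frac{2\Lambda(\theta)}{\eta}\log\frac{2N\Lambda(\theta)}{\delta}.\tag{12}$$

By A3, $\int e^{-S}d\Pi$ is finite and at least $e^{-1}/N$. Hence $\{S>1+\log(N/\delta)\}$ has posterior mass at most $\delta$. Outside this set, (12) and $\Lambda/\eta\ge6$ give
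$$\frac\eta2\sum_tD_t(\theta)\le nb+\frac{3\Lambda(\theta)}{\eta}\log\frac{2N\Lambda(\theta)}{\delta}.$$
Multiplying by $2/(n\eta)$ proves the theorem. ∎

**Proof of Proposition 2**

Let $L(y,\nu;x)=\log\ell_{\varphi_\nu}(xe^{-y})-ay$. By Theorem 4 and C1, its derivatives in $(y,\nu)$ of orders one to three are bounded, uniformly in $x$, $y$ and the compact range of $\nu$.

For two parameters, put $y_t=|\log\{\tilde\sigma_t(\vartheta)/\tilde\sigma_t(\bar\vartheta)\}|$ and $y_0=0$. Comparing the nonnegative terms of (3) one by one gives
$$y_t\le\tfrac12\max_i|\log(\vartheta_i/\bar\vartheta_i)|+\max_{0\le s<t}y_s.\tag{13}$$
Thus $\varrho(\theta,\bar\theta)\le Cn\|\theta-\bar\theta\|$, and A3 holds with $N\le Cn^{2d}$. Proposition 1 gives A2 with $r=2$.

It remains to control the leverage. Take $\bar\theta=\theta_0$, and put $y^*=\max_ty_t$ and $V=\sum_tD_t(\theta)$. By (9),
$$\Delta_t\le ay_t+C,\qquad D_t\ge ay_t-C.$$
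By (13), the running maximum of $y_t$ has bounded increments. So at least $y^*/C$ indices satisfy $y_t\ge y^*/2$. Since every $D_t$ is nonnegative, it follows that $y^*\le C(1+\sqrt V)$. Hence $\Lambda\le C(1+\sqrt V)$, and also $\Lambda\le Cn$.

The inequality of Theorem 5 now implies
$$V\le4n(A\varepsilon/\eta)^2+C\eta^{-2}(1+\sqrt V)\log(2n/\delta).$$
The last term is at most $V/2+C'\eta^{-4}\log^2(2n/\delta)$, which proves the claim. ∎

**Proof of Proposition 3**

We use the following facts from the proofs of Theorems 2.1 and 2.2 of Francq and Zakoïan (2004). They hold under G1–G3 and concern only the volatility recursion.

1. $\mathrm E\sup_\Theta|\log\sigma_t|<\infty$, and $\sigma_t(\vartheta)=\sigma_t(\vartheta_0)$ a.s. only if $\vartheta=\vartheta_0$.
2. On a neighborhood $U$ of $\theta_0$, $\mathrm E\sup_U(\|\partial\log\sigma_t\|^2+\|\partial^2\log\sigma_t\|)<\infty$.
3. The coordinates of $\partial_\vartheta\log\sigma_t(\vartheta_0)$ are linearly independent.
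4. Almost surely, $\sigma_t^2-\tilde\sigma_t^2$ and its first two derivatives decay geometrically, uniformly on $\Theta$.

Let $Q_n(\theta)=\sum_tL(\log\tilde\sigma_t(\vartheta),\nu;X_t)$. By facts 2 and 4 and the derivative bounds on $L$, replacing $\tilde\sigma_t$ by $\sigma_t$ has an almost surely bounded effect on $Q_n$ over $\Theta$, and on its first two derivatives over $U$.

The uniform ergodic theorem applies to stationary ergodic continuous random functions on a compact set with integrable supremum (Straumann and Mikosch, 2006, Theorem 2.7). By fact 1, it gives, uniformly and almost surely,
$$n^{-1}\{Q_n(\theta)-Q_n(\theta_0)\}\to-\mathrm E\,D\big(\varphi_{\nu_0}^{0,\sigma_t(\vartheta_0)},\varphi_\nu^{0,\sigma_t(\vartheta)}\big).$$
The limit is continuous. It is negative for $\theta\ne\theta_0$ by Theorem 1(ii), identifiability and fact 1. So a maximizer $\bar\theta_n$ of $Q_n$ is strongly consistent.

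By fact 2, $-n^{-1}\partial^2Q_n$ converges uniformly on $U$ to a continuous limit. At $\theta_0$ this limit is $\mathcal J_\gamma$, since the term containing $\partial^2\log\sigma_t$ has conditional mean zero. It is positive definite by fact 3 and Theorem 4. The stationary score is a square-integrable martingale difference with covariance $\mathcal I_\gamma$. The martingale central limit theorem and Taylor's formula give $\sqrt n(\bar\theta_n-\theta_0)\to N(0,\Sigma_\gamma)$.

Choose a ball about $\theta_0$ on which $-n^{-1}\partial^2Q_n\succeq\mathcal J_\gamma/2$ for large $n$. Within this ball, the function
$$z\mapsto\exp\{Q_n(\bar\theta_n+z/\sqrt n)-Q_n(\bar\theta_n)\}$$
is at most $e^{-z'\mathcal J_\gamma z/4}$ and converges pointwise to $e^{-z'\mathcal J_\gamma z/2}$. Outside the ball it is uniformly exponentially small in $n$. By dominated convergence, the posterior density of $\sqrt n(\theta-\bar\theta_n)$ converges almost surely to the $N(0,\mathcal J_\gamma^{-1})$ density in $L^1((1+\|z\|)\,dz)$. In particular $\sqrt n(\hat\theta_n-\bar\theta_n)\to0$, and both limit statements follow.

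Finally, Theorem 4 gives $e_\gamma\mathcal I_0\preceq\mathcal I_\gamma\preceq\mathcal J_\gamma\preceq\mathcal I_0$, which implies the stated matrix inequalities. ∎
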